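# The approximability of joint network pricing and resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single-period problem of pricing products and allocating shared resources to them under multiplicative demand uncertainty, when the products form markets with cross-price effects. Fix any market model whose prices can be optimized at a given allocation. Unless P = NP, the threshold for polynomial-time approximation on general networks is exactly the largest ratio between the concave envelope of the market's revenue function and the function itself. For linear demand with symmetric substitution and finitely supported noise with coefficient of variation at most $\rho$, the best possible factor is $1+\rho^2$. Two convex quadratic programs attain it for markets of any size, and any smaller constant is NP-hard to attain even on a single flight leg. For logit and Markov chain demand with log-concave purchase probabilities and regular noise, such as Erlang or lognormal noise, the problem is convex. Finally, unless P = NP, the two-period problem has no approximation scheme even under assumptions that make each single period convex.

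## 1 Introduction

An airline sells many products that draw on the same flights. Before demand is known, it sets a price and a sales limit for each of them. Bertsimas and de Boer (2002) formulated this decision as a price-setting newsvendor problem on a network. They showed that it becomes a convex program once the prices are eliminated, provided that each demand depends only on its own price and that the demand curves and the noise satisfy regularity conditions. They left open whether the model stays tractable with cross-elasticities. For the multi-period problem they proposed heuristics.

Convexity is the usual way to show that a network pricing model can be solved, but its failure does not by itself rule out an efficient algorithm. We prove that in this problem it does, and that the extent of the failure determines exactly how well the model can be approximated. We then answer the tractability question for linear, logit and Markov chain cross-elasticities.

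### 1.1 Literature review

**Newsvendor pricing**

Young (1978) proved the single-product concavity result used by Bertsimas and de Boer; see Petruzzi and Dada (1999) for a survey. Aydin and Porteus (2008) consider an assortment with market share demand, multiplicative noise and no resource constraints. They show that the first-order conditions have a unique solution, which is the closest precedent for our Section 4. Murray et al. (2012) develop numerical methods for the problem with cross-elasticities and resource constraints. We know of no earlier approximation threshold for that problem.

**Network pricing**

Gallego and van Ryzin (1997) base their policies on a deterministic convex program. Keller et al. (2014) give convex formulations for deterministic attraction models. Dong et al. (2019) study pricing under the Markov chain model of Blanchet et al. (2016), and we use their dynamic programming view of that model.

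Bertsimas and de Boer show that the deterministic solution earns at least a fraction $1-\rho/2$ of an upper bound when $\rho\le 1$, and $1/(1+\rho^2)$ when $\rho\ge1$. Their argument carries over to the linear substitutes of Section 3. It is the best earlier guarantee that we know for that model. Like them, we use the mean-variance bound of Scarf (1958).

**Non-convex optimization**

Replacing each term of a separable objective by its envelope is classical (Falk and Soland, 1969), and our Theorem 2 is an application of that idea. The resulting gap is small when the terms greatly outnumber the constraints (Aubin and Ekeland, 1976). Bellare and Rogaway (1995) prove hardness of approximation for general non-convex programs. Hardness results that match the gap of a relaxation are known for concave coverage problems (Barman et al., 2021) and, under the Unique Games Conjecture, for constraint satisfaction (Raghavendra, 2008).

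Our reduction borrows the long code of Bellare et al. (1998) and the decoding method of Håstad (2001). The new requirements are that the objective is an arbitrary fixed revenue function, the variables are continuous, and the only constraints are capacities.

### 1.2 Contributions and outline

In Section 2 we attach to each market a number $\Gamma\geq 1$, its concavity ratio. For markets of bounded size whose prices can be optimized at a given allocation, every factor above $\Gamma$ is attainable in polynomial time. Our main general result is that every factor below $\Gamma$ is NP-hard.

In Section 3 we show that the threshold for linear demand with symmetric substitution and finitely supported noise is exactly $1+\rho^2$, with no bound on market size. For $0<\rho<1$ this improves on the deterministic model: at $\rho=0.2$ the guarantee rises from 90% to 96%. For $\rho\ge1$ it shows that no efficient algorithm has a better guarantee than the deterministic model, unless P = NP.

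Section 4 proves convexity for logit and Markov chain demand under regularity conditions. Section 5 extends the hardness result to the multi-period problem, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The Model

### 2.1 Assumptions

1. Prices and allocations are chosen before demand is observed. Unmet demand is lost and does not move to another product. Unsold units are worthless.
2. The products are partitioned into *markets*. The expected demand for a product may depend on all prices in its market.
3. Realized demand for product $i$ is its expected demand times a random variable $Z_i\ge0$ with mean one, whose distribution does not depend on the prices.

Markets with one product give the model of Bertsimas and de Boer.

### 2.2 Model formulation

A market with $k$ products is described by the distributions of $Z_1,\dots,Z_k$ and a nonempty compact set $\mathcal P\subset\mathbb R_+^k\times\mathbb R_+^k$. A pair $(\mathbf p,\mathbf d)\in\mathcal P$ consists of an allowable price vector and the expected demand that it generates. Write

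$$S_i(d,x)=E[\min\{x,dZ_i\}],\qquad \phi_i(y)=E[\min\{y,Z_i\}].$$

Thus $S_i(d,x)=d\,\phi_i(x/d)$ for $d>0$, and $\phi_i$ is the fill rate. The revenue of the market at allocation $\mathbf x\ge\mathbf 0$ is

$$R(\mathbf x)=\max_{(\mathbf p,\mathbf d)\in\mathcal P}\ \sum_{i=1}^k p_iS_i(d_i,x_i).\tag{1}$$

With markets $g=1,\dots,N$ and $n$ products in total, the network problem is

$$OPT=\max\Big\{\sum_{g=1}^N R_g(\mathbf x_g)\ :\ \mathbf A\mathbf x\le\mathbf c,\ \mathbf x\ge\mathbf 0\Big\}.\tag{2}$$

Here $\mathbf A$ and $\mathbf c$ are nonnegative and rational, and every product uses some resource. An algorithm *approximates (2) within a factor* $\gamma$ if it returns prices and a feasible allocation with expected revenue at least $OPT/\gamma$.

The function $R$ is continuous, bounded and nondecreasing. Since $S_i(d,\cdot)$ is concave and vanishes at zero,

$$R(\alpha\mathbf x)\ge\alpha R(\mathbf x)\qquad(0\le\alpha\le1).\tag{3}$$

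The concave envelope $\hat R(\mathbf x)$ is the supremum of $\sum_s\alpha_sR(\mathbf x^s)$ over all ways of writing $\mathbf x=\sum_s\alpha_s\mathbf x^s$ as a finite convex combination of nonnegative vectors.

**Definition:** The *concavity ratio* of a market is the smallest $\Gamma\ge1$ such that $\hat R\le\Gamma R$.

So $\Gamma=1$ exactly when $R$ is concave. Moreover $\Gamma\le k+1$. Indeed, for given points $\mathbf x^s$ the best weights solve a linear program with $k+1$ equality constraints, so $k+1$ points suffice. By (3), each contributes $\alpha_sR(\mathbf x^s)\le R(\alpha_s\mathbf x^s)\le R(\mathbf x)$.

We call $Z$ *regular* if it has a density $f$ that is positive exactly on an interval $(0,\bar z)$, with $\bar z\le\infty$, and $zf(z)/P(Z>z)$ is nondecreasing there. The Erlang, Weibull, lognormal and Uniform$(0,2)$ distributions are regular. Regularity is assumed only where stated.

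### 2.3 Structural results

The envelope describes what many identical markets earn when different copies receive different allocations with a given average. The next lemma shows that capacity constraints can hide whether such an allocation exists.

Fix $\varepsilon\in(0,1)$ and positive rational vectors $\mathbf x^1,\dots,\mathbf x^r\in\mathbb R^k$, with repetitions allowed. Let $\bar{\mathbf x}$ be their average and $M$ their largest entry. Call a market *oversupplied* if its allocation exceeds $(1+\varepsilon)\bar{\mathbf x}$ in some coordinate.

**Lemma 1:** There is a polynomial-time map from 3SAT formulas to networks with $N$ markets of $k$ products such that:

(a) If the formula is satisfiable, the markets can be split into $r$ classes of equal size so that giving $\mathbf x^s$ to every market in class $s$ is feasible.

(b) If it is not satisfiable, every feasible allocation oversupplies at most $\varepsilon N$ markets.

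No feasible allocation has an entry above $M$. The matrix $\mathbf A$ has entries 0 and 1, and its row and column sums are bounded independently of the formula.

**Proof:** See appendix. ■

**Theorem 1:** Fix a market with concavity ratio $\Gamma$, and let $1\le\gamma<\Gamma$. It is NP-hard to approximate (2) within a factor $\gamma$, or to estimate $OPT$ within that factor. This holds even if all markets are copies of the given one and $\mathbf A$ is a 0-1 matrix with bounded row and column sums.

**Proof:** Some convex combination satisfies $\sum_s\alpha_sR(\mathbf x^s)>\gamma R(\sum_s\alpha_s\mathbf x^s)$. By continuity we may take the points positive and rational and the weights rational. By repeating points we may take the weights equal. Put $R_0=\frac1r\sum_sR(\mathbf x^s)$, so that $R_0>\gamma R(\bar{\mathbf x})$.

Let $\bar p$ be the largest allowable price and $C=kM\bar p$. Choose $\varepsilon$ so small that

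$$R_0>\gamma\,\big[R((1+\varepsilon)\bar{\mathbf x})+\varepsilon C\big],$$

and apply Lemma 1. A satisfiable formula gives $OPT\ge NR_0$. A feasible allocation that oversupplies at most $\varepsilon N$ markets earns less than $NR_0/\gamma$, so an unsatisfiable formula gives $OPT<NR_0/\gamma$. It also follows that a $\gamma$-approximate allocation oversupplies more than $\varepsilon N$ markets exactly when the formula is satisfiable. ■

### 2.4 Solution algorithm

**Theorem 2:** Fix $k$. Suppose that every market has at most $k$ products and concavity ratio at most $\Gamma$, and that an oracle solves (1) at any rational allocation. For $\varepsilon\in(0,1)$, a solution with revenue at least $(1-\varepsilon)^2OPT/\Gamma$ can be found with polynomially many oracle calls and one linear program of size polynomial in the input and $1/\varepsilon$.

**Proof:** Let $b_i$ be the largest feasible value of $x_i$. For product $i$ use the grid $b_i(1-\varepsilon)^l$, $l=0,1,\dots$, ending at the first $l$ with $(1-\varepsilon)^l\le\varepsilon/n$. Each market then has polynomially many grid points. Choose a probability distribution on the grid of each market so as to maximize total mean revenue, subject to the mean allocation $\mathbf x$ being feasible. This is a linear program.

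If $\mathbf x^*$ is optimal for (2), then $(1-\varepsilon)\mathbf x^*+\varepsilon\mathbf b/n$ is feasible by convexity. Rounding it down to the grid leaves at least $(1-\varepsilon)^2\mathbf x^*$. By (3), the linear program has value at least $(1-\varepsilon)^2OPT$. Its value is also at most $\sum_g\hat R_g(\mathbf x_g)\le\Gamma\sum_gR_g(\mathbf x_g)$. Return $\mathbf x$ with the oracle's prices. ■

An oracle with relative error $\varepsilon$ costs only a further factor $1-O(\varepsilon)$.

**Corollary 1:** Suppose P ≠ NP, and fix a market for which (1) can be solved to any fixed relative accuracy in polynomial time. On networks of copies of this market, the infimum of the factors attainable in polynomial time is $\Gamma$. In particular, a polynomial-time approximation scheme exists if and only if $R$ is concave.

## 3 Linear cross-elasticities

A *linear market* is given by a vector $\mathbf a>\mathbf 0$ and a symmetric positive definite matrix $\mathbf B$ with nonnegative entries. The seller chooses expected demands $\mathbf d\ge\mathbf 0$ and charges

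$$p_i(\mathbf d)=\big(a_i-(\mathbf B\mathbf d)_i\big)^+.\tag{4}$$

If $p_i(\mathbf d)=0$, setting $d_i=0$ loses no revenue and lowers no price. Hence we may restrict $d_i$ to $[0,a_i/B_{ii}]$, and (4) is equivalent to the usual demand for substitutes derived from a quadratic utility (Singh and Vives, 1984). Without noise, (2) is a convex quadratic program. In this section $Var[Z_i]\le\rho^2$ for all $i$.

### 3.1 Two quadratic programs

We may treat all $n$ products as one market, since $\mathbf B$ may be block diagonal. Suppose that the data are rational and each $Z_i$ has an explicitly listed finite support. Let $z_{ij}$ be the positive points of that support, and put $m_{ij}=\phi_i(z_{ij})$. Take $\rho^2=\max_iVar[Z_i]$, and choose rational $\sigma_{ij}>0$ with

$$\frac{m_{ij}}{1+\rho^2}\le\sigma_{ij}^2\le m_{ij}.$$

**Step 1 (allocation).** Solve

$$\begin{array}{lll}U=&\max&\sum_{i,j}a_im_{ij}w_{ij}-\mathbf e'\mathbf B\mathbf e\\ &s.t.&e_i=\sum_j\sigma_{ij}w_{ij},\quad x_i=\sum_jz_{ij}w_{ij}\qquad(i=1,\dots,n)\\ &&\mathbf A\mathbf x\le\mathbf c,\quad\mathbf w\ge\mathbf 0.\end{array}\tag{5}$$

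**Step 2 (prices).** Keep the optimal $\mathbf x$. Let $G_i(\delta)\in[0,1]$ be the right derivative of $S_i(\cdot,x_i)$ at $\delta$. Solve

$$\max_{\mathbf d\ge\mathbf 0}\ \sum_ia_i\int_0^{d_i}\frac{G_i(\delta)}{1+G_i(\delta)}\,d\delta-\frac12\mathbf d'\mathbf B\mathbf d,\tag{6}$$

and charge the prices $\mathbf p(\mathbf d)$.

Each $G_i$ is a nonincreasing step function, so the integrals are concave and piecewise linear. Both steps are therefore convex quadratic programs, and can be solved exactly in polynomial time (Kozlov et al., 1980).

The idea is as follows. With expected sales $\mathbf s$, revenue equals $\mathbf a'\mathbf s-\mathbf s'\mathbf B\mathbf d$, which is not concave. Step 1 replaces both sales and demand in the second term by their geometric mean. Step 2 finds a point at which each $d_i$ is optimal when product $i$ is charged $(\mathbf B\mathbf d)_i$ per unit of demand, whether or not that demand is served. The next lemma connects the two steps.

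**Lemma 2:** Let $Z\ge0$ have mean one, variance at most $\rho^2$ and fill rate $\phi$. Suppose that $p,u,\lambda\ge0$ satisfy $p\,\phi(y)\le u+\lambda y$ for all $y>0$. Then for all $y>0$,

$$(p+u)\,\phi(y)\le2u\sqrt{\phi(y)}+(1+\rho^2)\lambda y.$$

**Proof:** See appendix. ■

**Theorem 3:** For linear markets of any size with finitely supported noise, and for any network, Steps 1 and 2 approximate (2) within a factor $1+\rho^2$ in polynomial time. Moreover, every linear market with $Var[Z_i]\le\rho^2$ has $\Gamma\le1+\rho^2$, whether or not the supports are finite.

**Proof:** See appendix. ■

### 3.2 A matching bound

**Theorem 4:** Fix $\rho>0$ and $1\le\gamma<1+\rho^2$. For linear markets with two-point noise of variance at most $\rho^2$, approximating (2) within a factor $\gamma$ is NP-hard in each of the following cases.

(a) There is one market and one resource, and each product uses one unit of the resource.

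(b) All markets are copies of one fixed market of gross substitutes, meaning that $\mathbf B^{-1}$ has negative off-diagonal entries, and $\mathbf A$ is a 0-1 matrix with bounded row and column sums.

**Proof:** See appendix. ■

In these instances a product can fill its allocation with certainty, but only by attracting far more demand than it serves. That demand drives down the prices of its substitutes, so the seller must choose which products get to do this. The same effect destroys convexity under regular noise.

**Theorem 5:** Fix any regular distribution and any $\theta\in(0,1)$. There is a two-product linear market with this noise, with $B_{11}=B_{22}=1$ and $B_{12}=\theta$, for which $\Gamma>1$. Unless P = NP, networks of copies of this market admit no polynomial-time approximation scheme.

**Proof:** See appendix. ■

## 4 Logit and Markov chain demand

In a *Markov chain market*, a mass $\nu_i>0$ of customers first considers product $i$. A customer who considers $i$ requests it with probability $\beta_i(p_i)$, where $p_i\in[0,\bar p_i]$ and $\bar p_i>0$. Otherwise she moves to product $j$ with probability $P_{ij}$, where $\sum_jP_{ij}<1$, or leaves. The expected visits $v_i$ and demands $d_i$ satisfy

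$$v_j=\nu_j+\sum_iv_i\,(1-\beta_i(p_i))\,P_{ij},\qquad d_i=v_i\,\beta_i(p_i).\tag{7}$$

Taking $\mathbf P=\mathbf 0$ removes the cross-price effects. Taking $\nu_j=P_{ij}=\tau<1/k$ for all $i,j$ gives $d_i=\omega_i/(1+\sum_j\omega_j)$, where $\omega_i=\tau\beta_i/(1-k\tau)$. By choosing $\tau$ close to $1/k$ we obtain every multinomial logit model with positive price sensitivities, which may differ across products.

**Theorem 6:** Suppose that each $\beta_i$ is continuous, strictly decreasing and log-concave, and that each $Z_i$ is regular. Then the revenue function of the Markov chain market is concave. On any network of such markets, (2) is a convex program.

**Proof:** See appendix. ■

Linear and logit pricing are both convex problems when demand is deterministic. By Theorems 5 and 6, regular noise always preserves this property for logit demand but can destroy it for linear demand.

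## 5 The multi-period problem

We now consider the dynamic program of Bertsimas and de Boer, with a fixed number $T$ of periods. Each period has its own price sets and noise distributions, and noise in different periods is independent. In period $t$ the seller chooses prices and limits $\mathbf x^t$ with $\mathbf A\mathbf x^t\le\mathbf c^t$. Only actual sales are subtracted from the remaining capacity $\mathbf c^t$.

Let $J(\mathbf x)$ be the optimal expected revenue of one market that holds a private stock $\mathbf x$ of its products. It is nondecreasing. It is also continuous, by backward induction and the maximum theorem. Define the concavity ratio of $J$ as before.

**Theorem 7:** If $\gamma\ge1$ is smaller than the concavity ratio of $J$, it is NP-hard to estimate the optimal $T$-period revenue within a factor $\gamma$. This holds for copies of the given market and 0-1 matrices with bounded row and column sums.

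**Proof:** Follow the proof of Theorem 1 with $J$ in place of $R$ and $TC$ in place of $C$. For a satisfiable formula, give each market its allocation from Lemma 1(a) as a private stock. This earns $\frac Nr\sum_sJ(\mathbf x^s)$.

For an unsatisfiable formula, take any policy. In each period, past sales plus current limits form a feasible allocation. So on every sample path at most $T\varepsilon N$ markets are ever oversupplied, and each of them earns at most $C$.

Now close a market at the start of the first period in which it would be oversupplied. The result is a feasible randomized policy for that market with stock $(1+\varepsilon)\bar{\mathbf x}$. Because the periods are independent, the history of the other markets cannot raise its value above $J((1+\varepsilon)\bar{\mathbf x})$. The original policy therefore earns at most $N[J((1+\varepsilon)\bar{\mathbf x})+T\varepsilon C]$. ■

**Example:** Take one product and $T=2$. In the first period, expected demand is $1-p$ on $[0,1]$ and the noise is Uniform$(0,2)$. In the second, expected demand is $2(1-(p/v)^\ell)$ on $[0,v]$ with $v=144/175$, and the noise is Erlang with shape $\ell$. We show that $J$ is not concave for large $\ell$.

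As $\ell\to\infty$, the second-period revenue from a stock $u$ tends to $v\min\{u,2\}$, uniformly on compact sets. In the limit, a seller with stock $2+x$ caps first-period sales at $x$ if $p\le v$, and accepts all demand otherwise. Hence for $x\ge0$, $J(2+x)-2v$ tends to

$$F(x)=\max_{0\le p\le1}\Big\{\min\{p,v\}\,S(1-p,x)+(p-v)^+(1-p)\Big\}.$$

Let $\lambda=12/25$. Since $\phi(y)=y-y^2/4$ on $[0,2]$, for $w>\lambda$ the maximum of $w\phi(y)-\lambda y$ is $(w-\lambda)^2/w$, attained only at $y=2(1-\lambda/w)$. Subtracting $\lambda x$ and maximizing over $x$ first therefore gives zero for $p\le\lambda$, and otherwise

$$(1-p)\frac{(p-\lambda)^2}{p}\quad(\lambda\le p\le v),\qquad\quad(1-p)\Big(p-\frac{17}{25}\Big)\quad(p\ge v).$$

Both expressions have maximum $16/625$, attained only at $p=4/5$ and $p=21/25$ respectively. So $F(x)-\lambda x$ has exactly two maximizers, $x=4/25$ and $x=2/15$, and $F$ is not concave. A limit of concave functions is concave, which proves the claim.

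**Corollary 2:** Unless P = NP, there is no polynomial-time approximation scheme for the optimal two-period revenue. This holds without cross-elasticities, with log-concave noise densities, and with smooth decreasing demand curves $\mu$ for which $p\mu(p)$ is strictly concave.

These are the conditions under which Bertsimas and de Boer show that the single-period problem is convex.

## 6 Conclusions

For a fixed market model with a solvable pricing subproblem, one number computed from a single market determines how well the single-period network problem can be approximated. With regular noise, logit and log-concave Markov chain cross-elasticities preserve convexity. Symmetric linear substitution does not, and with finitely supported noise its threshold is exactly $1+\rho^2$.

The hardness results concern the worst case. The products in Theorem 1 use a bounded but large number of resources, so small markets on networks with two-leg itineraries may be easier. The instances in Theorem 4 use two-point noise and products of very different sizes. For Erlang noise we have shown only that the worst concavity ratio of a linear market lies in $(1,1+\rho^2]$. For the multi-period problem we give a hardness bound but no matching algorithm.

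## APPENDIX

**Proof of Lemma 1:** We use the following form of Label Cover, which follows from Arora et al. (1998) and Raz (1998), with bounded degrees as in Feige (1998).

An instance has a bipartite graph $(U,V,E)$, a label set $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}(\ell_u)=\ell_v$. For every $\eta>0$ there is a polynomial-time reduction from 3SAT with these properties:

- All vertices of $U$ have the same positive degree.
- All degrees and $|\Sigma|$ are bounded in terms of $\eta$.
- If the formula is satisfiable, some labeling satisfies all edges.
- Otherwise, no labeling satisfies more than a fraction $\eta$ of them.

Take $\eta=(\varepsilon^2/(2kr))^2$.

*Construction.* We first allow nonnegative integer coefficients. Create a market $(u,f)$ for each $u\in U$ and each function $f:\Sigma\to\{1,\dots,r\}$. Let $\mathbf y_u=(\mathbf y_{u,f})_f$ collect the allocations of the markets belonging to $u$. For a label $\ell$, put $\mathbf w^\ell=(\mathbf x^{f(\ell)})_f$.

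For $v\in V$, call a tuple $(\ell_u)_{u\sim v}$ *consistent* if all the values $\pi_{uv}(\ell_u)$ agree. Let $Q_v$ be the set of nonnegative vectors $(\mathbf y_u)_{u\sim v}$ that lie below some convex combination of the vectors $(\mathbf w^{\ell_u})_{u\sim v}$ given by consistent tuples. If there is no consistent tuple, let $Q_v=\{\mathbf 0\}$.

The set $Q_v$ is a rational polytope that is closed under decreasing coordinates within the nonnegative orthant. It is therefore described by nonnegativity together with inequalities that have nonnegative integer coefficients and right-hand sides. Only a bounded number of different polytopes occur, each of bounded dimension. We impose these inequalities for every $v$.

If a labeling satisfies all edges, then $\mathbf y_u=\mathbf w^{\ell_u}$ is feasible. Classifying the markets by the value $f(\ell_u)$ gives (a).

*Unsatisfiable formulas.* Let $\mathbf y$ be feasible, and fix a coordinate $i$. Let $H_u(f)$ be the indicator of $y_{u,f,i}>(1+\varepsilon)\bar x_i$. For uniformly random $f$, define

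$$h_u=E[H_u],\qquad\xi_\ell(f)=\frac{x_i^{f(\ell)}}{\bar x_i}-1,\qquad\alpha_{u\ell}=\frac1rE[H_u\xi_\ell].$$

The $\xi_\ell$ are independent, have mean zero and satisfy $|\xi_\ell|\le r$. Bessel's inequality gives $\sum_\ell\alpha_{u\ell}^2\le1$.

For each $v$ with $Q_v\ne\{\mathbf 0\}$, fix a distribution on consistent tuples that witnesses membership in $Q_v$. Under it, let $\sigma_{uv}$ be the law of $\ell_u$, and let $\sigma_v$ be the law of the common value $\pi_{uv}(\ell_u)$. Then $\sigma_v(\pi_{uv}(\ell))\ge\sigma_{uv}(\ell)$ for every $\ell$. Whenever $H_u(f)=1$ we have $\sum_\ell\sigma_{uv}(\ell)\xi_\ell(f)>\varepsilon$. Hence

$$\sum_\ell\sigma_{uv}(\ell)\,\alpha_{u\ell}\ge\frac{\varepsilon h_u}{r}.$$

Label the vertices independently. Give $u$ the label $\ell$ with probability at least $\alpha_{u\ell}^2$, and draw the label of $v$ from $\sigma_v$. By Jensen's inequality, the edge $uv$ is satisfied with probability at least

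$$\sum_\ell\sigma_{uv}(\ell)\,\alpha_{u\ell}^2\ge\Big(\frac{\varepsilon h_u}{r}\Big)^2.$$

If $Q_v=\{\mathbf 0\}$, then $h_u=0$ and the bound holds for any label of $v$.

Let $\bar h$ be the average of the $h_u$. Averaging over the edges gives $(\varepsilon\bar h/r)^2\le\eta$, so $\bar h\le\varepsilon/(2k)$. Summing over $i$ shows that at most a fraction $\varepsilon/2$ of the markets are oversupplied.

*Passing to a 0-1 matrix.* Let $b\ge1$ be the largest coefficient used. Replace every market by $\lceil2kb/\varepsilon\rceil$ copies. Replace every inequality by all the inequalities obtained by substituting, for each term $jy$ with coefficient $j$, the sum of $j$ distinct copies of the variable $y$. Also give each product a private resource of capacity $M$. Row and column sums remain bounded, and (a) still holds.

Given a feasible allocation of the new network, let each original variable equal the $b$-th largest value among its copies. This vector satisfies the original inequalities. For each original market, at most $kb$ copies exceed it in some coordinate. These copies form at most a fraction $\varepsilon/2$ of all markets, which proves (b). ■

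**Proof of Lemma 2:** Put $g=p-\lambda$ and $m=\phi(y)$, so that $0<m\le\min\{1,y\}$. Then

$$pm-\lambda y\le\min\{u,gm\}.\tag{8}$$

If $g\le u$, this gives $(p+u)m-\lambda y\le2um\le2u\sqrt m$, as required.

Suppose $g>u$. Then $\lambda>0$, since otherwise letting the argument tend to infinity in the hypothesis would give $p\le u$. For $t\le0$ we have $\phi(t)=t$, so $p\phi(t)-\lambda t\le u$ holds for all real $t$.

We now apply Scarf's bound. From $\min\{t,Z\}=\frac12(t+Z-|t-Z|)$ we get

$$\phi(t)\ge\tfrac12\Big(1+t-\sqrt{\rho^2+(t-1)^2}\Big).$$

Taking $t=1+\rho(g-\lambda)/(2\sqrt{g\lambda})$ gives $u\ge g-\rho\sqrt{g\lambda}$. Consequently

$$\sqrt g-\sqrt u\le\frac{g-u}{\sqrt g}\le\rho\sqrt\lambda.$$

Let $w=\min\{u/m,g\}$, so that $u\le w\le g$. By (8),

$$(p+u)m-\lambda y\le(w+u)m=m(\sqrt w-\sqrt u)^2+2m\sqrt{uw}\le\rho^2\lambda y+2u\sqrt m.\qquad ■$$

**Proof of Theorem 3:** *The value $U$ is an upper bound.* Take an optimal solution $(\mathbf d,\mathbf x)$ of (2) and put $s_i=S_i(d_i,x_i)$. We may assume that $d_i=0$ whenever $p_i(\mathbf d)=0$, and that $x_i\le d_i\max_jz_{ij}$. Then $OPT=\mathbf a'\mathbf s-\mathbf s'\mathbf B\mathbf d$.

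The function $\phi_i$ is linear between consecutive points of $\{0\}\cup\{z_{ij}\}_j$. Hence there are $w_{ij}\ge0$ with

$$\sum_jw_{ij}\le d_i,\qquad\sum_jz_{ij}w_{ij}=x_i,\qquad\sum_jm_{ij}w_{ij}=s_i.$$

This point is feasible in (5), and the Cauchy–Schwarz inequality gives $e_i\le\sqrt{s_id_i}$. Because $\mathbf B$ is symmetric and nonnegative,

$$\mathbf s'\mathbf B\mathbf d=\sum_{i,l}B_{il}\,\frac{s_id_l+s_ld_i}{2}\ge\sum_{i,l}B_{il}\sqrt{s_id_i}\sqrt{s_ld_l}\ge\mathbf e'\mathbf B\mathbf e.$$

Thus $U\ge OPT$.

*The revenue of the algorithm.* From now on let $(\mathbf w,\mathbf e,\mathbf x)$ solve (5) and let $\mathbf d$ solve (6). Put $\mathbf u=\mathbf B\mathbf d\ge\mathbf 0$ and $p_i=(a_i-u_i)^+$.

For $G\ge0$, the difference $a_iG/(1+G)-u_i$ has the sign of $(a_i-u_i)G-u_i$. The optimality conditions for (6) therefore imply

$$p_iG_i(d_i)\le u_i,\qquad\text{and}\qquad u_i\le p_iG_i(d_i-)\ \text{ if }d_i>0.$$

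So $d_i$ maximizes the concave function $p_iS_i(\delta,x_i)-u_i\delta$ over $\delta\ge0$. The maximum is nonnegative, and it is zero if $x_i=0$. Write it as $\lambda_ix_i$ with $\lambda_i\ge0$. The algorithm then earns

$$V=\sum_ip_iS_i(d_i,x_i)=\mathbf d'\mathbf B\mathbf d+\boldsymbol\lambda'\mathbf x.$$

*Comparison.* Let $\kappa=\sqrt{1+\rho^2}$. If $x_i>0$, taking $\delta=x_i/y$ shows that $p_i\phi_i(y)\le u_i+\lambda_iy$ for all $y>0$. We also have $a_i\le p_i+u_i$ and $\sqrt{m_{ij}}\le\kappa\sigma_{ij}$. Lemma 2 therefore gives

$$a_im_{ij}\le2\kappa u_i\sigma_{ij}+\kappa^2\lambda_iz_{ij}.$$

If $x_i=0$, all the $w_{ij}$ vanish. Multiplying by $w_{ij}$ and summing,

$$U\le2\kappa\,\mathbf e'\mathbf B\mathbf d-\mathbf e'\mathbf B\mathbf e+\kappa^2\boldsymbol\lambda'\mathbf x\le\kappa^2\big(\mathbf d'\mathbf B\mathbf d+\boldsymbol\lambda'\mathbf x\big)=(1+\rho^2)V.$$

The second inequality is $(\mathbf e-\kappa\mathbf d)'\mathbf B(\mathbf e-\kappa\mathbf d)\ge0$.

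*The concavity ratio.* Take $\mathbf A=\mathbf I$. The value $U(\mathbf c)$ is concave in $\mathbf c$, and we have shown that $R\le U\le(1+\rho^2)R$. Hence $\Gamma\le1+\rho^2$.

A general $Z_i$ is an $L^1$ limit of its conditional expectations on finite partitions. These have mean one and no larger variance, and the inequalities above did not use rationality. The corresponding functions $R$ and $\hat R$ converge uniformly, so the bound passes to the limit. ■

**Proof of Theorem 4:** By decreasing $\rho$ slightly, we may assume that $q=1/(1+\rho^2)$ is rational. Fix a small rational $\varepsilon>0$.

Take a graph on $\{1,\dots,k\}$ with adjacency matrix $\mathbf W$, and a rational $\theta\in(0,1)$ for which $\mathbf I+\theta\mathbf W$ is positive definite. Put

$$t=\frac{k}{\theta\varepsilon^2},\qquad h_i=t^{-i},\qquad a_i=1,\qquad B_{ij}=h_ih_j(\mathbf I+\theta\mathbf W)_{ij},\qquad\zeta_i=\frac{h_i^2}{\varepsilon}<1.$$

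Let $Z_i=\zeta_i$ with probability $1-q$, and $Z_i=\zeta_i+(1-\zeta_i)/q$ with probability $q$. Its mean is one and its variance is $\rho^2(1-\zeta_i)^2$.

Let $I$ be an independent set. Choose $d_i=\varepsilon/h_i^2$ on $I$ and zero elsewhere. Each product in $I$ then has price $1-\varepsilon$ and demand at least one. Thus

$$R(\mathbf 1_I)\ge(1-\varepsilon)|I|.\tag{9}$$

Conversely, fix $\mathbf x$ and a $\mathbf d$ that is optimal for it. Put $\delta_i=h_i^2d_i$ and

$$I=\{i:\ p_i(\mathbf d)>0,\ \delta_i\ge1/(\theta t)\}.$$

If $i<j$ were adjacent members of $I$, then $(\mathbf B\mathbf d)_i\ge\theta(h_i/h_j)\delta_j\ge1$, contradicting $p_i(\mathbf d)>0$. So $I$ is independent.

All prices are at most one, and $S_i(d_i,x_i)\le qx_i+\min\{x_i,\delta_i/\varepsilon\}$. A product in $I$ has $\delta_i<1$, because its price is positive. A product outside $I$ earns at most $qx_i+\varepsilon/k$. Therefore

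$$R(\mathbf x)\le q\sum_ix_i+\sum_{i\in I}\min\{x_i,1/\varepsilon\}+\varepsilon.\tag{10}$$

(a) Given a graph and an integer $K\ge1$, it is NP-hard to distinguish independence number at least $K$ from independence number at most $\varepsilon^2K$ (Arora et al., 1998). Take $\theta=1/(2k)$ and the single constraint $\sum_ix_i\le K$. All data have polynomial bit length. In the first case, (9) gives $OPT\ge(1-\varepsilon)K$. In the second, (10) gives $OPT\le(q+2\varepsilon)K$. For small $\varepsilon$ the ratio exceeds $\gamma$.

(b) Take the complete graph and $\theta=1/2$. Then $(\mathbf I+\theta\mathbf W)^{-1}=2\big(\mathbf I-\mathbf 1\mathbf 1'/(k+1)\big)$, so the products are gross substitutes. Averaging (9) over the single vertices gives $\hat R(\mathbf 1/k)\ge1-\varepsilon$. By (10), $R(\mathbf 1/k)\le q+1/k+\varepsilon$. For small $\varepsilon$ and large $k$ we get $\Gamma>\gamma$, and Theorem 1 applies. ■

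**Proof of Theorem 5:** For $\lambda>0$, define $y$ by $P(Z>y)=\lambda/(\lambda+1)$. Put $m=\phi(y)$ and

$$\psi=\max_{t\geq 0}\{(\lambda+1)\phi(t)-\lambda t\}=(\lambda+1)m-\lambda y\in(0,m].$$

As $\lambda\to\infty$, both $y$ and $m$ tend to zero. Fix $\lambda$ with $\sqrt m<\theta/4$, and set $a_1=\lambda+1$.

Call $p_1S_1(d_1,x_1)-\lambda x_1$ the profit of product 1. It is at most $\min\{d_1\psi,x_1\}$. Define $a_2>0$ so that $a_2^2/4$ is the largest possible profit of product 1 when $d_2=0$. Let $x^*>0$ be an allocation attaining that profit. The choice $d_1=\psi/(2m)$, $x_1=d_1y$ has profit $\psi^2/(4m)$. Hence $\psi\le a_2\sqrt m<a_2\theta/4$.

If $R$ were concave, then so would be

$$F(x_1)=\lim_{x_2\to\infty}R(x_1,x_2)-\lambda x_1=\max_{\mathbf d}\big\{p_1S_1(d_1,x_1)-\lambda x_1+p_2d_2\big\}.$$

We have $F(0)=a_2^2/4\le F(x^*)$. But for $0<x_1<\min\{x^*,a_2^2/4\}$, every $\mathbf d$ gives less than $a_2^2/4$:

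- If $d_1=0$, the value is at most $a_2^2/4-\lambda x_1$.
- If $0<d_1\le a_2/\theta$, it is at most $d_1\psi+(a_2-\theta d_1)^2/4\le a_2^2/4+d_1(\psi-a_2\theta/4)$.
- If $d_1>a_2/\theta$, then $p_2=0$ and the value is at most $x_1$.

The maximum over $\mathbf d$ is attained, so $F(x_1)<a_2^2/4$. Thus $R$ is not concave, and Theorem 1 applies. ■

**Proof of Theorem 6:** *Reduction to uniqueness.* We first show that it suffices for $R(\mathbf x)-\boldsymbol\lambda'\mathbf x$ to have a unique maximizer $\mathbf x(\boldsymbol\lambda)$ for every $\boldsymbol\lambda>\mathbf 0$.

In that case, by Danskin's theorem, the maximum $\Pi(\boldsymbol\lambda)\ge0$ is differentiable with gradient $-\mathbf x(\boldsymbol\lambda)$. Fix $\bar{\mathbf x}>\mathbf 0$ and $\varepsilon>0$. Let $\boldsymbol\lambda$ minimize the coercive function $\Pi(\boldsymbol\lambda)+\boldsymbol\lambda'\bar{\mathbf x}$ over $\boldsymbol\lambda\ge\varepsilon\mathbf 1$. Then $x_i(\boldsymbol\lambda)\le\bar x_i$, with equality if $\lambda_i>\varepsilon$. Hence

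$$\hat R(\bar{\mathbf x})\le\Pi(\boldsymbol\lambda)+\boldsymbol\lambda'\bar{\mathbf x}=R(\mathbf x(\boldsymbol\lambda))+\boldsymbol\lambda'(\bar{\mathbf x}-\mathbf x(\boldsymbol\lambda))\le R(\bar{\mathbf x})+\varepsilon\sum_i\bar x_i.$$

Letting $\varepsilon\to0$ gives $R=\hat R$ on the open orthant. By continuity, $R$ is concave.

*One product.* Fix $\boldsymbol\lambda>\mathbf 0$ and drop the product index. At price $p$ and expected demand $d$, the unique best allocation is $d\,y(p)$. Here $y(p)=0$ for $p\le\lambda$, and $P(Z>y(p))=\lambda/p$ otherwise.

The profit per unit of demand is $\pi(p)=p\,\phi(y(p))-\lambda y(p)$. It is continuous, vanishes for $p\le\lambda$, and is strictly increasing afterwards. For $p>\lambda$ and $y=y(p)$ we have $\pi'(p)=\phi(y)$, so

$$\frac{\pi(p)}{\pi'(p)}=p\cdot\frac{\int_0^yzf(z)\,dz}{\int_0^yP(Z>z)\,dz}.$$

The last fraction is a weighted average of $zf(z)/P(Z>z)$ over $(0,y)$. By regularity it is nondecreasing in $y$, so $\pi'/\pi$ is strictly decreasing. For any $w\ge0$, the logarithmic derivative of $\pi-w$ is $(\pi'/\pi)\cdot\pi/(\pi-w)$. Hence $\pi-w$ is strictly log-concave where it is positive.

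*The market.* It remains to maximize $\sum_id_i\pi_i(p_i)$ over the prices. By contraction, there is a unique $\mathbf V\ge\mathbf 0$ with

$$V_i=\max_{0\le p\le\bar p_i}\big\{\beta_i(p)\pi_i(p)+(1-\beta_i(p))w_i\big\},\qquad w_i=\sum_jP_{ij}V_j.\tag{11}$$

Let $\Delta_i(p)\ge0$ be the amount by which $p$ falls short of this maximum. Equation (7) gives

$$\sum_id_i\pi_i(p_i)=\boldsymbol\nu'\mathbf V-\sum_iv_i\Delta_i(p_i).$$

Since $v_i\ge\nu_i>0$, a price vector is optimal exactly when each $p_i$ attains the maximum in (11). Equivalently, each $p_i$ maximizes $\beta_i(\pi_i-w_i)$.

Suppose $V_i>0$. If $\beta_i(\pi_i-w_i)$ is positive somewhere, it is strictly log-concave on the interval where it is positive, so its maximizer is unique. Otherwise $w_i\ge V_i>0$ and $\pi_i\le w_i$ throughout. Since $\pi_i$ is strictly increasing where positive, $\pi_i<w_i$ on $[0,\bar p_i)$. Then $\beta_i(w_i-\pi_i)$ is strictly decreasing, and the unique maximizer is $\bar p_i$.

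Suppose $V_i=0$. Then (11) forces $\pi_i\equiv0$ and $w_i=0$. So product $i$ receives no allocation at any price, and $P_{ij}=0$ whenever $V_j>0$. Its price therefore does not affect the demand for any product with $V_j>0$.

All optimal price vectors thus give the same allocation, which is the required uniqueness. ■
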